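# Probability Matrix Estimation for Graphons With Spectral Decay: A Computational Phase Transition at the Trace Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Lei showed that spectral thresholding is nearly minimax in Frobenius loss for graphons whose eigenvalues decay like $k^{-\alpha}$, $\alpha>1$. They linked this absence of a computational gap to the fact that spectral decay is intrinsic. We determine how far the phenomenon extends. We keep their classes and let the loss range over the proper scoring rules with weight $(t(1-t))^{-\gamma}$, which include Frobenius loss ($\gamma=0$) and log loss ($\gamma=1$). For every $\alpha>1/2$ and $0\le\gamma<2$ we find the minimax exponent. A polynomial-time estimator attains it when $\alpha\le1$ or $\gamma\le1/2$. At every other pair $(\alpha,\gamma)$, polynomials of logarithmic degree miss the minimax rate by a power of $n$. Under log loss, the gap therefore appears exactly on the trace-class range $\alpha>1$ for which Chen and Lei ruled it out in Frobenius loss.

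## 1 Introduction

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It generates a network on $n$ nodes through
$$\xi_1,\dots,\xi_n\overset{iid}{\sim}\mathrm{Uniform}[0,1],\qquad M_{ij}=W(\xi_i,\xi_j),\qquad A_{ij}\sim\mathrm{Bernoulli}(M_{ij}),$$
with the edges $i<j$ independent given $\xi$. We observe $A$ and want to estimate the probability matrix $M$. A central question is which assumptions on $W$ allow an efficient algorithm to reach the minimax rate.

Chen and Lei (2024) proposed eigenvalue decay as such an assumption, and measured error in Frobenius norm. Estimated link probabilities are often judged by log loss instead, and the two criteria differ on unlikely links. Frobenius loss barely distinguishes $10^{-2}$ from $10^{-6}$. We show that sensitivity to small probabilities changes the computational picture, and we locate the boundary at which it does.

**Previous Work.** Gao et al. (2015) and Klopp et al. (2017) found the Frobenius minimax rates for block models and Hölder graphons. Luo and Gao (2024) gave evidence of a computational gap there, using the low-degree framework of Schramm and Wein (2022). Singular value thresholding was analyzed by Chatterjee (2015) and Xu (2018). Under spectral decay, Chen and Lei (2024) bounded its risk by $n^{-(2\alpha-1)/(2\alpha)}$ and matched this up to a logarithm for $\alpha>1$.

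Likelihood methods for related matrix models appear in Davenport et al. (2014), Cao and Xie (2016) and Gaucher and Klopp (2019). Their guarantees deteriorate as the smallest mean approaches zero. Jain and Orlitsky (2020) removed this restriction for low-rank matrices in $\ell_1$ loss, with an efficient and nearly optimal algorithm. Spiked matrices with a variance profile were studied by Guionnet et al. (2022), and De and Kunisky (2025) proved low-degree detection bounds for them. Ma and Wu (2015) showed, for sparse submatrices, that hardness can depend on the loss.

**Contributions.** For the losses $d_\gamma$ defined in Section 2, put
$$\theta_{\rm stat}=\min\Big\{\frac{2\alpha-1}{2\alpha},\ (2-\gamma)\frac{2\alpha-1}{2\alpha+1}\Big\},\qquad \theta_{\rm poly}=\min\Big\{\theta_{\rm stat},\ (2-\gamma)\frac{2\alpha-1}{3\alpha}\Big\}.$$
We prove that $\theta_{\rm stat}$ is the minimax exponent and that $\theta_{\rm poly}$ is attained in polynomial time. The two differ exactly when $\alpha>1$ and $\gamma>1/2$. Our main result is a low-degree lower bound on that entire region:

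| | $0\le\gamma\le1/2$ | $1/2<\gamma<2$ |
|---|---|---|
| $1/2<\alpha\le1$ | no gap | no gap |
| $\alpha>1$ | no gap | polynomial gap for low-degree estimators |

Reaching the boundary of the region requires a hard instance with no slack in its exponents. We build one from a random subspace and its orthogonal complement in dimension of order $\log n$. As a by-product, the case $\gamma=0$ removes the logarithm from Chen and Lei's lower bound and settles the range $1/2<\alpha\le1$ that they left open.

**Organization.** Section 2 defines the classes and losses. Section 3 states the theorems, and Section 4 derives them from six lemmas. Appendices A and B prove the lemmas, and Appendix C lists the standard results that we use.

**Notation.** We write $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_4$ for the operator, Frobenius, nuclear and Schatten-4 norms. For a random variable, $\|Y\|_{L_D}=(E|Y|^D)^{1/D}$. Matrix entries are indexed by $e$, and $X^S=\prod_{e\in S}X_e$. Constants may depend on $\alpha$, $\gamma$ and the constant $C_0$ below, but not on $n$ or $W$. Estimators may be randomized. Throughout,
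$$s=\alpha-\tfrac12,\qquad v(t)=t(1-t).$$

## 2 Spectral Classes and Scoring Rules

### 2.1 Spectral decay

As an integral operator, $W$ has an expansion $W=\sum_k\omega_k\varphi_k\otimes\varphi_k$ in $L_2$, with orthonormal $\varphi_k$ and $|\omega_1|\ge|\omega_2|\ge\cdots$.

**Definition 1.** Fix $C_0>0$. For $\alpha>1/2$, let $\mathcal W(\alpha)$ be the set of graphons with $|\omega_k|\le C_0k^{-\alpha}$ for all $k$.

Chen and Lei also impose a condition on the diagonal of $W$. Our upper bounds do not need it, and our lower bounds use step graphons, which satisfy it.

A kernel of rank $r$ and $L_2$ norm $h$ has $j$-th singular value at most $hj^{-1/2}\mathbf 1(j\le r)\le hr^sj^{-\alpha}$. By Weyl's inequality, there is $c_0>0$ such that
$$\text{a graphon that is a sum of two kernels, each with } hr^s\le c_0,\text{ lies in }\mathcal W(\alpha).\tag{1}$$

### 2.2 A scale of losses

**Definition 2.** For $0\le\gamma<2$ and $m,q\in[0,1]$, let
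$$d_\gamma(m,q)=\int_m^q\frac{t-m}{v(t)^\gamma}\,dt,\qquad R_\gamma(\widehat M,W)=\frac1{n^2}E\sum_{i<j}d_\gamma(M_{ij},\widehat M_{ij}).$$

These are the regrets of the symmetric Beta family of proper scoring rules (Buja et al., 2005). In particular, $d_0(m,q)=(q-m)^2/2$, and $d_1(m,q)$ is the Kullback–Leibler divergence between Bernoulli$(m)$ and Bernoulli$(q)$. The value $\gamma=3/2$ gives the exponential loss used in boosting.

## 3 Main Results

We begin with the statistical limit.

**Theorem 1.** Let $\alpha>1/2$ and $0\le\gamma<2$. Then
$$\inf_{\widehat M}\sup_{W\in\mathcal W(\alpha)}R_\gamma(\widehat M,W)\asymp n^{-\theta_{\rm stat}},$$
except that on the curve $\gamma=1-1/(2\alpha)$ the upper bound has an extra factor $\log n$.

For log loss the rate is $n^{-(2\alpha-1)/(2\alpha+1)}$, with no assumption that $W$ stays away from $0$ or $1$.

Our efficient estimator refines a truncated singular value decomposition at each scale of probability. For $\rho\in(0,1/4]$, $a\in[0,1]$ and $x\in\mathbb R$, set
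$$v_\rho(t)=\max\{v(t),\rho\},\qquad \ell_\rho(a,x)=\int_a^x\frac{t-a}{v_\rho(t)}\,dt.$$
The derivative in $x$ is continuous, and it is piecewise equal to $(x-a)/\rho$ or $\frac{1-a}{1-x}-\frac ax$. Hence $\ell_\rho(a,\cdot)$ is convex, with its minimum at $a$.

**Algorithm 1.** Let $k=n^{1/(2\alpha)}$ and $\beta=\max\{\frac1{2\alpha},\frac12\}$. Let $\epsilon\asymp(k/n)^{1/(1+\beta)}$ be a power of two.

1. Split the nodes into two halves. In steps 2–4, $A$ denotes the rectangular block between them.
2. Compute the best approximation $\widetilde M$ of $A$ with rank at most $2^{L_0}$, where $L_0=\lceil\log_2k\rceil$.
3. For $\rho=\frac14,\frac18,\dots,2\epsilon$, minimize
$$\sum_e\ell_\rho(A_e,X_e)+\lambda\|X-\widetilde M\|_*,\qquad\lambda=20\sqrt{n\log n/\rho},$$
over $X$. Clip the minimizer to $[0,1]$ to obtain $\widehat M^\rho$.
4. Merge the $\widehat M^\rho$ entrywise by rule (2) below.
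5. Recurse within each half, with $n$ replaced by its size. Output $1/2$ once the size is below a constant.

To describe the merge, write $\{t:v(t)>\epsilon\}=(t_0,1-t_0)$. For $t$ in this interval, let $\rho(t)$ be the power of two with $\rho(t)/2<v(t)\le\rho(t)$. Numbers $q_\rho\in[0,1]$ are merged into the number $q$ defined by
$$\int_{t_0}^q v(t)^{-\gamma}dt=\int_{t_0}^{1-t_0}\mathbf 1(t<q_{\rho(t)})\,v(t)^{-\gamma}dt.\tag{2}$$
The programs in step 3 are convex, and it suffices to solve them to additive error one. The algorithm thus runs in polynomial time.

**Theorem 2.** For $\alpha>1/2$ and $0\le\gamma<2$, Algorithm 1 satisfies
$$\sup_{W\in\mathcal W(\alpha)}R_\gamma(\widehat M,W)\lesssim n^{-\theta_{\rm poly}}\log^3n.$$
In particular, it attains the minimax exponent if $\alpha\le1$ or $\gamma\le1/2$.

In all remaining cases there is a Bayesian problem that every minimax estimator solves almost perfectly, but on which low-degree polynomials do no better than a constant.

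**Theorem 3.** Let $\alpha>1$ and $1/2<\gamma<2$. There are $c,\varepsilon>0$ such that the following holds for all large $n$. There exist a prior on step graphons in $\mathcal W(\alpha)$, a number $\rho\in(0,1/4]$ and a fixed set $\Omega_n\subset[0,1]^2$, with $|W-\rho|\le\rho/2$ on $\Omega_n$ almost surely, for which
$$\mathrm{MSE}(\widehat M):=\frac1{n^2}E\sum_{i<j:\ (\xi_i,\xi_j)\in\Omega_n}(\widehat M_{ij}-M_{ij})^2$$
has these two properties.

1. Any estimator $\widehat M$, once clipped to $[\rho/2,3\rho/2]$, has MSE at most $5\rho^\gamma\sup_{\mathcal W(\alpha)}R_\gamma(\widehat M,W)$.
2. If every $\widehat M_{ij}$ is a polynomial in $A$ of degree at most $c\log n$, then
$$\mathrm{MSE}(\widehat M)\ge(1-o(1))\,\mathrm{MSE}(\rho)\ge\rho^\gamma n^{-\theta_{\rm stat}+\varepsilon}.$$
This holds even if the coefficients depend on which pairs $(\xi_i,\xi_j)$ lie in $\Omega_n$.

For $\gamma=1$ and $\alpha$ above an absolute constant, the degree can be raised to $c(\log n)^{3/2}$.

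**Remark.** Theorem 3 is unconditional as a statement about polynomials. For general algorithms it is evidence of hardness, in the same sense as in Luo and Gao (2024). Degree $D$ is commonly associated with running time roughly $n^D$. A more cautious convention asks for $D\gg\log n$ (Wein, 2025), and we meet it only in the last sentence of the theorem. We do not determine the best $\varepsilon$.

## 4 Proofs

### 4.1 Proof of the Upper Bounds (Theorems 1 and 2)

Suppose that the block in step 1 can be estimated with total loss $O(n^{2-\theta})$, where $\theta<1$. The recursion then has total loss $\lesssim\sum_j2^j(n/2^j)^{2-\theta}\lesssim n^{2-\theta}$, and logarithmic factors carry over. So it suffices to treat one block. Its row and column variables are independent, so the diagonal of $W$ plays no role.

We measure accuracy at scale $\rho$ by
$$\Delta_\rho(m,q)=\frac{(q-m)^2}{v(m)+|q-m|+\rho}.$$
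In the next two lemmas, $(\log n)/n\le\rho\le1/4$ and $k=n^{1/(2\alpha)}$. Both bounds are uniform over $\mathcal W(\alpha)$.

**Lemma 1.** Some estimator $\widehat M^\rho$ satisfies $E\sum_e\Delta_\rho(M_e,\widehat M^\rho_e)\lesssim nk\rho^{-1/(2\alpha)}$.

**Lemma 2.** The estimator in step 3 satisfies $E\sum_e\Delta_\rho(M_e,\widehat M^\rho_e)\lesssim nk\rho^{-\max\{1/(2\alpha),1/2\}}\log^{3/2}n$.

**Lemma 3.** For all $m\in[0,1]$, rule (2) gives $d_\gamma(m,q)\lesssim\epsilon^{2-\gamma}+\sum_\rho\rho^{1-\gamma}\Delta_\rho(m,q_\rho)$.

Given bounds $nk\rho^{-\beta}$ at every scale, take $\epsilon\asymp(k/n)^{1/(1+\beta)}$. By Lemma 3, the normalized risk is at most a constant times
$$\epsilon^{2-\gamma}+\frac kn\sum_\rho\rho^{1-\gamma-\beta}\lesssim\Big(\frac kn\Big)^{\min\{1,(2-\gamma)/(1+\beta)\}},$$
with an extra $\log n$ if $\gamma=1-\beta$. Lemma 1 has $\beta=1/(2\alpha)$, which gives $\theta_{\rm stat}$. Lemma 2 gives $\theta_{\rm poly}$. ∎

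### 4.2 Proof of the Minimax Lower Bound (Theorem 1)

Let a node be a *row* or a *column* with equal probability. A row carries a uniform vector $z\in\{0,1\}^K$, and a column carries a uniform index $b\in[K]$. Put $W=p+hz_b$ between rows and columns, and $W=p$ elsewhere. For a small constant $c$, take $h=cK^{-s}$ and either
$$K=\lceil n^{1/(2\alpha)}\rceil,\ p=c\qquad\text{or}\qquad K=\lceil n^{1/(s+1)}\rceil,\ p=h.$$
In both cases $W\in\mathcal W(\alpha)$ by (1), and $nh^2/(pK)\le c$.

Suppose that $i$ is a row and $j$ is a column with index $b$. Reveal all latent information except bit $b$ of node $i$. This bit affects only the edges from $i$ to columns with index $b$, and their expected number is at most $2n/K$. The expected Kullback–Leibler divergence between its two values is therefore at most $4c$. By Pinsker's inequality, the expected total variation distance is at most $1/2$.

For every $q$ we have $d_\gamma(p,q)+d_\gamma(p+h,q)\ge h^2/(8(2p)^\gamma)$. The two-point bound now gives $R_\gamma\gtrsim h^2p^{-\gamma}$. The two choices of $(K,p)$ yield the two terms in $\theta_{\rm stat}$. ∎

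### 4.3 Proof of the Low-Degree Lower Bound (Theorem 3)

The prior is a known background plus many rank-one components. The background is small on a set $\Omega$, so the noise is small there too. Each component puts a fraction $1/G$ of its energy on $\Omega$, while two independent components overlap there only at order $1/G^2$. The first quantity governs the loss, and the second governs what polynomials can detect. The following definition records these requirements.

**Definition 3.** A *template* consists of a finite probability space $(\mathcal X,\pi)$, a set $\Omega\subset\mathcal X^2$, and a random pair of functions $F,\Gamma:\mathcal X\to[0,\infty)$. Let $(F',\Gamma')$ be an independent copy. For $h:\mathcal X^2\to[0,\infty)$, put
$$V(x,y)=E[F(x)\Gamma(y)],\qquad N(h)=\Big\|\Big(h(x,y)\sqrt{\pi(x)\pi(y)\,(FF')(x)\,(\Gamma\Gamma')(y)}\Big)_{x,y}\Big\|_4.$$
We call $(a,g,\nu)$ *attainable* if there are $C,c>0$ and templates, indexed by $G$ in an increasing geometric sequence, such that

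- **(T1)** $\min\pi\ge G^{-C}$, $\ F,\Gamma\le G^C$, and $\pi^{\otimes2}(V)\le C$;
- **(T2)** $\pi^{\otimes2}(V\mathbf 1_\Omega)\ge G^{-1}$, and $V\le CG^{-a}$ on $\Omega$;
- **(T3)** $\|N(\mathbf 1_\Omega)\|_{L_D}\le G^{-1-g}$ for $1\le D\le c(\log G)^\nu$.

The functional $N$ is subadditive. It is also monotone, because $N(h)^4$ is a sum of nonnegative products over 4-cycles.

**Lemma 4.** For every $\eta\in(0,1)$, the triple $(1-\eta,1-\eta,1)$ is attainable. In addition, there is a matrix $Q:\mathcal X^2\to\{0\}\cup[1,C\log^2G]$, of rank at most $C\log^2G$ and vanishing on $\Omega$, such that
$$\|N(\mathbf 1_{Q=0})\|_{L_D}\le G^{-2+\eta},\qquad\|N(1)\|_{L_D}\le G^\eta\qquad(1\le D\le c\log G).$$

**Lemma 5.** For an absolute constant $g\in(0,1)$, the triple $(0,g,3/2)$ is attainable.

The next lemma turns a template into a prior. Write $\Lambda=\log n$ and take $G\asymp n^\tau$. Here $\tau>0$ is sufficiently small in terms of $\alpha$ and the constants of the template.

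**Lemma 6.** Let $P\in[n^{1/(4\alpha)},n^{2/3}]$ and $D\in[1,\Lambda^{3/2}]$ be integers, let $\sigma>0$, and let $\rho\ge1/n$. Let $B:\mathcal X^2\to[\rho,1/4]$ equal $\rho$ on $\Omega$. Suppose that

- **(C1)** $\sigma P^s\le\Lambda^{-3}$ and $(\max B)\,\mathrm{rank}(B)^s\to0$;
- **(C2)** $\sigma\Lambda^2\sqrt{V+1/G}\le B/2$ on $\mathcal X^2$;
- **(C3)** $(n\sigma^2/P)\,\|N(1/B)\|_{L_{D+1}}\le1/8$;
- **(C4)** $1\le n\sigma^2/(P\rho)\le G^2$.

Then there are a prior on step graphons in $\mathcal W(\alpha)$ and a set $\Omega_n$ on which $|W-\rho|\le\rho/2$, such that $\mathrm{MSE}(\rho)\gtrsim\sigma^2/G$. Moreover, every estimator of degree $D$, with coefficients as in Theorem 3, has MSE at least $(1-o(1))\mathrm{MSE}(\rho)$.

*Proof of Theorem 3.* Let $|m-\rho|\le\rho/2$, and let $q'$ be $q$ clipped to $[\rho/2,3\rho/2]$. Then
$$d_\gamma(m,q)\ge d_\gamma(m,q')\ge\frac{(q'-m)^2}{2(3\rho/2)^\gamma}.$$
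This proves part 1.

For part 2 we need $\sigma^2/(G\rho^\gamma)$ to exceed $n^{-\theta_{\rm stat}}$ by a power of $G$. We give one construction for each term in $\theta_{\rm stat}$. In both, $D$ is a small multiple of $(\log G)^\nu$.

*The first term.* Use Lemma 4 and set
$$P=\lceil n^{1/(2\alpha)}\rceil,\qquad\sigma^2=G^{-2\eta}P/n,\qquad\rho=G^{-2},\qquad B=\rho+\Lambda^{-2s-3}Q.$$
We have $\sigma P^s\asymp G^{-\eta}$, $\max B\lesssim\Lambda^{-2s-1}$ and $\mathrm{rank}(B)\lesssim\Lambda^2$, which give (C1). Condition (C2) holds for small $\tau$, because $\sigma\le n^{-1/4}$. Condition (C3) follows from
$$N(1/B)\le G^2N(\mathbf 1_{Q=0})+\Lambda^{2s+3}N(1).$$
The ratio in (C4) is $G^{2-2\eta}$. Finally,
$$\frac{\sigma^2}{G\rho^\gamma}\asymp n^{-\frac{2\alpha-1}{2\alpha}}\,G^{2\gamma-1-2\eta}.$$
Since $\gamma>1/2$, the exponent of $G$ is positive for small $\eta$.

*The second term.* Take a triple $(a,g,\nu)$ from Lemma 4 or Lemma 5, and set
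$$P=\big\lceil(nG^{a/2-1-g})^{1/(s+1)}\big\rceil,\qquad\sigma=P^{-s}\Lambda^{-3},\qquad\rho=P^{-s}G^{-a/2}.$$
Let $B$ equal $\rho$ on $\Omega$ and $b=G^{-Cs-1}$ elsewhere. For small $\tau$, both $\sigma$ and $\rho$ are below any prescribed negative power of $G$.

Condition (C1) holds because $|\mathcal X|\le G^C$. Condition (C2) follows from (T2) on $\Omega$ and from (T1) elsewhere. The ratio in (C4) is $(1+o(1))G^{1+g}\Lambda^{-6}$. Since $N(1/B)\le N(\mathbf 1_\Omega)/\rho+G^{2C}/b$, the left side of (C3) is $O(\Lambda^{-6}+G^{2+2C}\rho/b)=o(1)$. Finally,
$$\frac{\sigma^2}{G\rho^\gamma}\asymp\Lambda^{-6}\,n^{-(2-\gamma)\frac{2\alpha-1}{2\alpha+1}}\,G^{\,r},\qquad r=(2-\gamma)\Big(1+g-\frac a2\Big)\frac s{s+1}-1+\frac{a\gamma}2.$$
As $a,g\to1$,
$$r\to(2-\gamma)\,\frac{2(\alpha-1)}{2\alpha+1},$$
which is positive because $\alpha>1$. Lemma 4 with small $\eta$ completes part 2.

For $\gamma=1$, the minimum in $\theta_{\rm stat}$ is its second term. Lemma 5 gives $r=(gs-1)/(s+1)$, which is positive for $s>1/g$. This proves the last assertion. ∎

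## 5 Discussion

Eigenvalue decay is intrinsic, but it does not by itself exclude a computational gap. For $\alpha\le1$ the nuclear norm captures the class at every noise level. For $\alpha>1$ it does not: the efficient bound at scale $\rho$ grows like $\rho^{-1/2}$, while the statistical bound grows like $\rho^{-1/(2\alpha)}$. Losses with $\gamma\le1/2$ give small probabilities too little weight to register this difference. Theorem 3 shows that, for every larger $\gamma$, part of the difference is unavoidable for low-degree methods.

Two questions remain open. The first is whether $\theta_{\rm poly}$ is the exact efficient exponent inside the hard region. The second is whether hardness throughout that region holds for degrees beyond $c\log n$, or follows from a standard average-case assumption.

## A Proof of Main Lemmas

### A.1 Upper Bound Lemmas

Let $M_l$ be the part of the block $M$ that comes from the eigenvalues with index in $[2^l,2^{l+1})$, and put $M_{<L}=\sum_{l<L}M_l$. Then $\mathrm{rank}(M_l)\le2^l$. Orthonormality and the independence of rows and columns give
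$$E\|M_l\|_F^2\lesssim n^22^{-2ls},\qquad E\|M-M_{<L}\|_F^2\lesssim n^22^{-2Ls},\qquad E\|M_l\|_*\lesssim n2^{l(1-\alpha)}.\tag{3}$$
Put $k_\rho=(n/\rho)^{1/(2\alpha)}$ and $L=\lceil\log_2k_\rho\rceil$. Then $n^22^{-2Ls}/\rho\lesssim nk_\rho$.

*Proof of Lemma 1.* We use the mixture method of Yang and Barron (1999). For $l<L$, put $\delta_l=n2^{-Ls}2^{l-L}$. By Fact 1, the matrices of rank at most $2^l$ and Frobenius norm at most $j\delta_l$ have a $\delta_l$-net of size at most $(2j)^{Cn2^l}$.

Independently for each $l$, draw $j\ge1$ with probability proportional to $j^{-2}$, and then draw a uniform point of that net. Add these points and clip the sum to $[0,1]$. This defines a discrete prior $p$ on matrices.

Given $\xi$, take $j_l=1+\lfloor\|M_l\|_F/\delta_l\rfloor$ and the net points nearest to the $M_l$. Call the resulting matrix $M^\circ$. By (3), $Ej_l\lesssim2^{(s+1)(L-l)}$. Jensen's inequality and (3) give
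$$E\log\frac1{p(M^\circ)}\lesssim n\sum_{l<L}2^l(L-l)\lesssim nk_\rho,\qquad E\|M-M^\circ\|_F^2\lesssim\rho nk_\rho.$$

Now flip each observed bit independently with probability $\rho$. A mean $m$ becomes $m^\flat=\rho+(1-2\rho)m$. Order the entries, and let $\widehat M^\rho_e$ be the posterior mean of entry $e$ under $p$, given the flipped bits before $e$.

By the chain rule, given $\xi$, the sum $E\sum_ed_1(M_e^\flat,(\widehat M_e^\rho)^\flat)$ equals the divergence between the true law of the flipped data and its $p$-mixture. Keeping only the term $M^\circ$ in the mixture bounds this by
$$\log\frac1{p(M^\circ)}+\frac2\rho\|M-M^\circ\|_F^2.$$
Between $m^\flat$ and $q^\flat$ we have $v\le v(m)+|q-m|+\rho$. Hence $d_1(m^\flat,q^\flat)\ge\Delta_\rho(m,q)/8$, and the lemma follows. ∎

*Proof of Lemma 2.* We combine the midpoint device for convex likelihoods (van de Geer, 2000) with symmetrization and contraction, as in Davenport et al. (2014).

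Condition on $\xi$. Put $X^*=M_{<L}$, $Z=A-M$ and $\mathcal L(X)=\sum_e\ell_\rho(A_e,X_e)$. For real $x$, let $\bar x_e$ be the average of $M_e$ and the value of $x$ clipped to $[0,1]$. Define
$$\phi_e(x)=\int_{M_e}^{\bar x_e}\frac{dt}{v_\rho(t)}.$$
Concavity of $v$ gives $v_\rho(\bar x_e)\ge v_\rho(M_e)/2$. So $\phi_e$ is Lipschitz with constant $1/v_\rho(M_e)$, and $|\phi_e|\le1/\rho$.

Let $\widehat X$ be the minimizer in step 3, and put $\bar X=(M+\widehat M^\rho)/2$. Clipping does not increase $\mathcal L$. Convexity and optimality therefore give
$$\begin{aligned}\sum_e\ell_\rho(M_e,\bar X_e)-\sum_eZ_e\phi_e(\widehat X_e)&=\mathcal L(\bar X)-\mathcal L(M)\\&\le\tfrac12\big(\mathcal L(X^*)-\mathcal L(M)\big)+\lambda\|X^*-\widetilde M\|_*-\tfrac\lambda2\|\widehat X-X^*\|_*.\end{aligned}$$
Since $\ell_\rho(M_e,\bar X_e)\ge\Delta_\rho(M_e,\widehat M_e^\rho)/8$, we obtain
$$\tfrac18E\sum_e\Delta_\rho(M_e,\widehat M^\rho_e)\le\frac{\|X^*-M\|_F^2}{4\rho}+\lambda E\|X^*-\widetilde M\|_*+E\sup_X\Big\{\sum_eZ_e\phi_e(X_e)-\frac\lambda2\|X-X^*\|_*\Big\}.\tag{4}$$

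Because $\lambda\ge4/\rho$, the supremum may be restricted to $\|X-X^*\|_*\le n^2$. Let $A'$ be an independent copy of $A$, and put $\Xi_e=(A_e-A'_e)/v_\rho(M_e)$. Symmetrization and Fact 2 bound the last term of (4) by
$$n^2E(\|\Xi\|_{op}-\lambda/2)_+.$$
The entries of $\Xi$ are bounded by $1/\rho$ and have variance at most $2/\rho$. Fact 3 gives $\Pr(\|\Xi\|_{op}>\lambda/2)\le2n^{-7}$, and $\|\Xi\|_{op}\le n^2$ always. So this term is $O(1)$.

We now average over $\xi$ as well. The inequality $\|A-\widetilde M\|_F\le\|A-M_{<L_0}\|_F$ implies
$$\|\widetilde M-M_{<L_0}\|_F\lesssim\sqrt k\,\|Z\|_{op}+\|M-M_{<L_0}\|_F.$$
The matrix on the left has rank $O(k)$. By Fact 3 and (3), its expected nuclear norm is $O(k\sqrt{n\log n})=O(nk^{1-\alpha}\sqrt{\log n})$. Adding the pieces $M_l$ with $L_0\le l<L$ gives
$$E\|X^*-\widetilde M\|_*\lesssim n\log n\cdot\max\{k^{1-\alpha},k_\rho^{1-\alpha}\}.$$
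Finally, $\sqrt{n/\rho}=k_\rho^\alpha=k^\alpha\rho^{-1/2}$. So (4) is $O\big(n\max\{k_\rho,k\rho^{-1/2}\}\log^{3/2}n\big)$. ∎

*Proof of Lemma 3.* Rule (2) is a weighted form of the probing reduction of Langford and Zadrozny (2005). Let $\mu(dt)=v(t)^{-\gamma}dt$ and
$$U=(0,t_0]\cup\{t\in(t_0,1-t_0):t<q_{\rho(t)}\}.$$
The function $t-m$ increases in $t$, and $(t_0,q)$ is the leftmost subset of $(t_0,1-t_0)$ with its $\mu$-mass. Therefore
$$d_\gamma(m,q)=\int(t-m)(\mathbf 1_{t<q}-\mathbf 1_{t<m})\,d\mu\le\int(t-m)(\mathbf 1_U-\mathbf 1_{t<m})\,d\mu.$$
The two end intervals contribute $O(\int_0^{2\epsilon}t^{1-\gamma}dt)=O(\epsilon^{2-\gamma})$.

The set $\{\rho(t)=\rho\}$ has length at most $4\rho$. On it, the integrand vanishes unless $t$ lies between $m$ and $q_\rho$. Put $h=|q_\rho-m|$. If such a $t$ exists, then $v(m)\le\rho+h$. The contribution of this set is thus at most
$$(\rho/2)^{-\gamma}\,h\min\{h,4\rho\}\lesssim\rho^{1-\gamma}\Delta_\rho(m,q_\rho).\qquad∎$$

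### A.2 Lower Bound Lemma

*Proof of Lemma 6.* **The prior.** Each node has a uniform side (row or column), a label drawn from $\pi$, and a uniform address in $[N_0]$, where $N_0=\lceil e^{\Lambda^3}\rceil$. These three are independent.

Independently for $p\le P$, draw a copy $(F_p,\Gamma_p)$ of the template pair, a fair bit $\chi_p\in\{0,1\}$, and uniform signs $u_p(z),w_p(z)$ for $z\in[N_0]$. For a row $(x,z)$ and a column $(y,z')$, put
$$R=\frac\sigma{\sqrt P}\sum_{p=1}^P\chi_p\sqrt{F_p(x)\Gamma_p(y)}\,u_p(z)w_p(z').$$

By Hoeffding's inequality, $P^{-1}\sum_pF_p(x)\Gamma_p(y)\le V(x,y)+1/G$ for all $x,y$, except with probability $G^{2C}\exp(-2PG^{-4C-2})$. Apply Hoeffding's inequality again, now to the signs. Outside a further event of probability $2G^{2C}N_0^2e^{-\Lambda^4/2}$,
$$|R|\le\sigma\Lambda^2\sqrt{V+1/G}\quad\text{everywhere}.\tag{5}$$

Between rows and columns, set $W=B+R$ if (5) holds and $W=B$ otherwise. Within each side, set $W=0$. By (C2), $|W-B|\le B/2$ on row–column pairs. Under (5), the kernel $R$ has rank at most $P$ and $L_2$ norm $O(\sigma\Lambda^2)$. So (C1) and (1) give $W\in\mathcal W(\alpha)$. Let $\Omega_n$ be the set of row–column pairs, in either order, whose labels lie in $\Omega$.

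By Chernoff's bound, with probability at least $1-e^{-\sqrt n}$ each label $x$ occurs between $n\pi(x)/4$ and $n\pi(x)$ times on each side. The complementary event contributes negligibly to $\mathrm{MSE}(\rho)$. From now on, condition on such sides and labels, and allow the coefficients of the polynomials to depend on them. Let $e$ range over row–column pairs.

**Removing rare events.** Let $f$ have degree at most $D$. We may take $f$ multilinear, so that $E[f(A)\mid M]=f(M)$. Put $\|f\|^2=Ef(A)^2$.

Call a matrix $m$ *good* if $|m_e-B_e|\le B_e/2$ for all $e$. Then $v(m_e)\ge B_e/4$. Let $\|f\|_m$ be the $L_2$ norm of $f$ under independent Bernoulli$(m_e)$ entries. Expanding in the orthonormal basis for that law gives
$$f(m+X)=\sum_{|S|\le D}\hat f_m(S)\prod_{e\in S}\frac{X_e}{\sqrt{v(m_e)}},\qquad\sum_S\hat f_m(S)^2=\|f\|_m^2.\tag{6}$$
The matrix $M$ is always good. Hence $|f|\le n^{O(D)}\|f\|$ on all matrices with entries bounded by $n$. Since $D\log n=o(\Lambda^3)$, an event of probability $O(e^{-\Lambda^3/2})$ changes each expectation below by at most $n^{-10}\|f\|$, or $n^{-10}\|f\|^2$ for squared terms.

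The addresses are distinct except with probability $n^2/N_0$. We can therefore couple so that
$$M=B+\sum_p\chi_pX^{(p)}$$
outside an event of probability $e^{-\Lambda^3/2}$. Here the $X^{(p)}$ are independent of the bits and are independent copies of
$$X_{ij}=\frac\sigma{\sqrt P}\sqrt{F(x_i)\Gamma(y_j)}\,u_iw_j,$$
with one independent sign for each node.

**One component at a time.** Fix $p$ and put $m=B+\sum_{p'\ne p}\chi_{p'}X^{(p')}$. This matrix is independent of $(\chi_p,X^{(p)})$. It equals $M$ when $\chi_p=0$ and the coupling succeeds. Thus $m$ is good except with probability $2e^{-\Lambda^3/2}$, and
$$E\big[\mathbf 1(m\text{ good})\,\|f\|_m^2\big]\le3\|f\|^2.$$
For good $m$, (6) and Cauchy–Schwarz give
$$|E_X[f(m+X)X_e]|\le\|f\|_m\sqrt{U_e},\qquad U_e:=\sum_{|S|\le D}(E[X_eX^S])^2\,(4/B)^S.$$
We sum over $p$ and use $\Pr(\chi_p=1)=1/2$. This gives
$$|E[f(A)(M_e-B_e)]|\le(P\sqrt{U_e}+n^{-5})\|f\|.$$
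Consequently,
$$E\big(f(A)-(M_e-B_e)\big)^2\ge E(M_e-B_e)^2-2P^2U_e-2n^{-10}.\tag{7}$$

**Counting cycles.** Let $X'$ be an independent copy of $X$. Then $4X_{ij}X'_{ij}/B_{ij}$ equals a uniform sign for $i$, times a uniform sign for $j$, times
$$K_{ij}=\frac{4\sigma^2}{PB_{ij}}\sqrt{(FF')(x_i)\,(\Gamma\Gamma')(y_j)}\ge0.$$
The label counts give $\|K\|_4\le(4n\sigma^2/P)N(1/B)$. By (C3), $E\|K\|_4^j\le2^{-j}$ for $j\le D+1$. By (C4), $\|K\|_F\le4G^{2C+2}$.

Call an edge set *even* if all its degrees are even. Averaging over the signs gives
$$\frac4{B_e}U_e=E\sum_{|S|\le D:\ S\triangle\{e\}\text{ even}}K_eK^S.$$
We sum over $e$, separating the cases $e\in S$ and $e\notin S$:
$$\sum_e\frac4{B_e}U_e\le(16G^{4C+4}+D+1)\sum_{j\le D+1}E\sum_{|S|=j,\ S\text{ even}}K^S.$$

An even bipartite graph is an edge-disjoint union of cycles of length at least four. The cycles of length $2r\ge4$ have total weight at most $\mathrm{tr}(KK^T)^r/(2r)\le\|K\|_4^{2r}/(2r)$. So the innermost sum is at most the coefficient of $z^j$ in
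$$\exp\Big(\sum_{h\ge1}\frac{z^h\|K\|_4^h}h\Big)=\frac1{1-z\|K\|_4},$$
which is $\|K\|_4^j$. It follows that $\sum_{e\in\Omega_n}P^2U_e\lesssim\rho P^2G^{4C+4}$.

On the other hand, (T2), the label counts and (C4) give
$$\sum_{e\in\Omega_n}E(M_e-\rho)^2\gtrsim n^2\sigma^2/G\ge\rho nP/G.$$
The ratio of the last two bounds is $O(PG^{4C+5}/n)=o(1)$. Apply (7) with $f=\widehat M_e-\rho$ and sum over $e\in\Omega_n$. ∎

## B Construction of the Templates

### B.1 Proof of Lemma 4

Fix a small $\delta>0$. In this proof, $O(\delta)$ hides only absolute constants, and $d$ is large in terms of $\delta$. Put
$$\kappa=\sqrt{1-\delta},\qquad T=4d,\qquad\zeta=\delta^2T/2,\qquad u=\delta^3T/8.$$
Let $U$ be Haar distributed on the unitary group $\mathrm U(d)$, viewed as an orthogonal map of $\mathbb R^{2d}$. Let
$$J=\begin{pmatrix}0&U\\U^T&0\end{pmatrix}.$$
This is a reflection of $\mathbb R^T$ with trace zero. Let $F_0$ and $\Gamma_0$ be the densities of $\mathcal N(0,I+\kappa J)$ and $\mathcal N(0,I-\kappa J)$ with respect to $\mathcal N(0,I)$. These laws concentrate near the two eigenspaces of $J$, so they rarely produce a pair in
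$$\Omega_0=\{(x,y):\langle x,y\rangle\ge\zeta\}.$$

**Energy of one component.** Write $x=(I+\kappa J)^{1/2}z$ and $y=(I-\kappa J)^{1/2}z'$, with $z,z'$ independent standard Gaussian vectors. Then $\langle x,y\rangle=\sqrt\delta\langle z,z'\rangle$. Put $h=(1+2\delta)\sqrt{2u}$, and consider the event that

- $\sqrt T\le|z'|\le2\sqrt T$;
- the component of $z$ along $z'$ lies in $[h,h+1]$;
- the rest of $z$ has norm at most $\sqrt{2T}$.

This event shows that, for every $J$,
$$\Pr\big(|x|,|y|\le3\sqrt T,\ \langle x,y\rangle\ge(1+2\delta)\zeta\big)\ge e^{-(1+O(\delta))u}.\tag{8}$$

**Overlap of two components.** Take an independent copy $J'$. We have $(I\pm\kappa J)^{-1}=(I\mp\kappa J)/\delta$. So $F_0F_0'/Z_+$ and $\Gamma_0\Gamma_0'/Z_-$ are the densities of $\mathcal N(0,\Sigma_+)$ and $\mathcal N(0,\Sigma_-)$, where
$$\Sigma_\pm^{-1}=\frac{(1+\kappa^2)I\mp\kappa(J+J')}\delta,\qquad Z_\pm=\delta^{-T/2}(\det\Sigma_\pm)^{1/2}.$$
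The two covariances commute, and
$$\Sigma_+\Sigma_-=\delta^2\big((1+\kappa^4)I-\kappa^2(JJ'+J'J)\big)^{-1}.$$

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of the Haar unitary $UU'^{-1}$. Then $JJ'+J'J$ has eigenvalues $2\,\mathrm{Re}\,\lambda_l$, each with multiplicity four. Hence $\Sigma_+\Sigma_-$ has eigenvalues $\psi(\lambda_l)$ with the same multiplicity, and
$$\psi(\lambda)=\frac{\delta^2}{|1-\kappa^2\lambda|^2}\le1,\qquad Y_0:=\log(Z_+Z_-)=-4\sum_l\log|1-\kappa^2\lambda_l|.$$

For $j=1,2$, define
$$I_j=E\Big[\prod_{i\le j}(F_0F_0')(x_i)\,(\Gamma_0\Gamma'_0)(y_i)\prod_{i,i'\le j}\mathbf 1_{\Omega_0}(x_i,y_{i'})\ \Big|\ J,J'\Big],$$
where the $x_i$ and $y_i$ are independent standard Gaussian vectors. The product of indicators is at most $\exp(\delta\langle\sum_i x_i,\sum_i y_i\rangle-j^2\delta\zeta)$. Gaussian integration gives
$$I_j\le e^{jY_0-j^2\delta\zeta}\det(I-j^2\delta^2\Sigma_+\Sigma_-)^{-1/2}\le e^{Y_j},$$
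where
$$Y_j:=jY_0-4j^2u+\frac{2j^2\delta^2}{1-4\delta^2}\sum_l\psi(\lambda_l).$$

Haar measure is invariant under multiplication by a phase, so the mean eigenvalue distribution is uniform on the circle. On the circle, $\log|1-\kappa^2\lambda|$ has mean zero, and $\psi$ has mean $\delta^2/(1-\kappa^4)=\delta/(2-\delta)$. Therefore
$$EY_0=0,\qquad EY_j=-j^2(2-O(\delta))u\quad(j=1,2).$$
The exponent $2u$ here, compared with $u$ in (8), is the source of the gap.

Up to an additive constant, each $Y_j$ is a sum of a fixed Lipschitz function over the eigenvalues. Fact 4 gives
$$Ee^{t(Y_j-EY_j)}\le e^{C_\delta t^2}\qquad(t\ge0,\ j=0,1,2).\tag{9}$$

**Discretization.** The labels are the cubes $\omega(z+[0,1)^T)$, $z\in\mathbb Z^T$, that meet the ball of radius $3\sqrt T$, together with one label for the rest of $\mathbb R^T$. Let $\pi$ be their Gaussian measure.

On the ball of radius $4\sqrt T$, the gradients of $\log F_0$ and $\log\Gamma_0$ have norm at most $C_\delta\sqrt T$. So we can choose $\omega=\omega(\delta)>0$ such that these functions vary by at most $\delta u$ on each cube, and $\langle x,y\rangle$ varies by at most $\delta\zeta$ on each product of cubes.

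Let $F$ and $\Gamma$ be the infima of $F_0$ and $\Gamma_0$ on each cube, and zero on the extra label. Every label has measure at least $e^{-C_\delta T}$. Also $F,\Gamma\le e^{C_\delta T}$ and $\pi^{\otimes2}(V)\le1$. These bounds give (T1) for the scale $G$ chosen below.

For two cubes, the integer $\langle z,z'\rangle$ takes at most $C_\delta T$ values. By (8) and the pigeonhole principle, there is an integer $z_*\ge(1+\delta)\zeta/\omega^2$ such that $\Omega_1=\{\langle z,z'\rangle=z_*\}$ satisfies
$$\pi^{\otimes2}(V\mathbf 1_{\Omega_1})\ge e^{-(1+C_1\delta)u}.$$
Here $C_1$ is a sufficiently large absolute constant. Every product of cubes in $\Omega_1$ lies inside $\Omega_0$. By (9),
$$\pi^{\otimes2}(V^2\mathbf 1_{\Omega_1})\le EI_1\le e^{-(2-C_1\delta)u}.$$

Set
$$\Omega=\Omega_1\cap\{V\le2e^{-(1-2C_1\delta)u}\},\qquad G=2e^{(1+C_1\delta)u}.$$
The discarded part of $\Omega_1$ carries $V$-mass at most $1/G$. So (T2) holds with $a=1-O(\delta)$.

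Let $Q=(\langle z,z'\rangle-z_*)^2$, assigning the vector $0$ to the extra label. Then $\{Q=0\}=\Omega_1$. The matrix $Q$ has rank at most $(T+1)^2$, and its entries are integers of size at most $C_\delta T^2$. Finally,
$$N(\mathbf 1_\Omega)\le N(\mathbf 1_{\Omega_1})\le e^{Y_2/4},\qquad N(1)\le e^{Y_0/2}.$$
For $D\le c_\delta T$, (9) bounds the $L_D$ norms of the right sides by $e^{-(2-O(\delta))u}$ and $e^{\delta u}$. Taking $\delta$ to be a small multiple of $\eta$ completes the proof. ∎

### B.2 Proof of Lemma 5

A cubic form in place of the quadratic one makes the overlap concentrate more strongly. Fix a small absolute constant $\kappa>0$, and then a constant $0<t\ll\kappa^2$. Implied constants below are absolute, and $T$ is large.

Let $x=(x^1,x^2,x^3)$ be uniform on $(S^{T-1})^3$. For a standard Gaussian tensor $J$, put
$$H(x)=\langle J,x^1\otimes x^2\otimes x^3\rangle,\qquad q(x,y)=E[H(x)H(y)]=\prod_{r=1}^3\langle x^r,y^r\rangle.$$
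A net argument gives $\Pr(\max|H|\le C_2\sqrt T)\ge1/2$ for an absolute constant $C_2$. Condition $J$ on the convex set $\mathcal C=\{\max|H|\le(C_2+2)\sqrt T\}$, and define
$$F_0=e^{\kappa\sqrt TH-\kappa^2T/2},\qquad\Gamma_0=e^{-\kappa\sqrt TH-\kappa^2T/2},\qquad\Omega_0=\{\langle x^r,y^r\rangle\ge t\text{ for }r=1,2,3\}.$$
Tilting the unconditioned law by $F_0(x)\Gamma_0(y)$ shifts $H$ uniformly by at most $2\sqrt T$. Hence
$$\tfrac12e^{-\kappa^2Tq(x,y)}\le E[F_0(x)\Gamma_0(y)]\le2e^{-\kappa^2Tq(x,y)}.\tag{10}$$

**Discretization and energy.** Partition each sphere into the Voronoi cells of a maximal $ct^4$-separated set, with $c$ small. Use products of three cells as labels. Each label has measure at least $e^{-C_tT}$, and on each one $\log F_0$ and $\log\Gamma_0$ vary by at most $t^4T$. Let $F$ and $\Gamma$ be the infima on each label. Let $\Omega$ consist of the pairs of labels whose product lies in $\Omega_0$.

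We have $|q|\le(\langle x^1,y^1\rangle^2+\langle x^2,y^2\rangle^2)/2$, so (10) gives $\pi^{\otimes2}(V)=O(1)$. It also gives $V\le2$ on $\Omega$. Restricting all three inner products to $[t+t^4,t+2t^4]$ shows that
$$\pi^{\otimes2}(V\mathbf 1_\Omega)\ge\exp\big(-T(\tfrac32t^2+\kappa^2t^3+C_3t^4)\big)=:G^{-1}$$
for an absolute constant $C_3$. Thus (T1) and (T2) hold with $a=0$.

**Mean overlap.** Let $z_1,\dots,z_4$ be independent uniform points of $(S^{T-1})^3$, and let $\mathcal E=\{13,14,23,24\}$. Then $N(\mathbf 1_\Omega)^4\le e^Y$, where
$$e^Y=E_z\Big[\prod_{i=1,2}(F_0F_0')(z_i)\prod_{i=3,4}(\Gamma_0\Gamma_0')(z_i)\,\exp\Big(tT\sum_r\sum_{ij\in\mathcal E}(\langle z_i^r,z_j^r\rangle-t)\Big)\Big].$$
The Gram matrix $I+\Delta^r$ of $z_1^r,\dots,z_4^r$ has density $T^{O(1)}\det(I+\Delta^r)^{(T-5)/2}$. Removing the conditioning on $J$ and $J'$ costs a factor of at most four. Therefore $Ee^Y\le T^{O(1)}e^{T\max\Psi}$, where, with $\varsigma=(1,1,-1,-1)$,
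$$\Psi(\Delta)=\frac12\sum_r\log\det(I+\Delta^r)+t\sum_r\sum_{ij\in\mathcal E}(\Delta_{ij}^r-t)+2\kappa^2\sum_{i<j}\varsigma_i\varsigma_j\prod_r\Delta^r_{ij}.$$

View $\Delta$ as the vector of its entries with $i<j$. Since $\log(1+z)\le z-z^2/6$ on $(-1,3]$, for small $\kappa$ we have
$$\Psi(\Delta)\le\Psi(0)-|\Delta|^2/10+4t|\Delta|.$$
So the maximum is attained where $|\Delta|=O(t)$.

Let $\Delta_*$ equal $t$ on $\mathcal E$ and zero elsewhere, for each $r$. In the region $|\Delta|=O(t)$, Taylor expansion gives
$$\Psi(\Delta)=-6t^2-\tfrac12|\Delta-\Delta_*|^2+p_3(\Delta)+O(t^4),$$
where $p_3$ is a cubic form. Because $\mathcal E$ has no triangle, $p_3(\Delta_*)=-8\kappa^2t^3$. Also $|p_3(\Delta)-p_3(\Delta_*)|=O(t^2|\Delta-\Delta_*|)$. By Jensen's inequality,
$$EY\le-T\big(6t^2+8\kappa^2t^3-O(t^4)\big).\tag{11}$$

**Concentration.** Fix $J,J'\in\mathcal C$. Let $\mu$ be the probability measure on $(S^{T-1})^{12}$ proportional to the integrand defining $e^Y$. The Riemannian Hessian of its log density has norm $O((\kappa+t)T)\le T/2$, while the Ricci curvature is $T-2$. By Fact 5, every 1-Lipschitz function is sub-Gaussian under $\mu$ with variance proxy $O(1/T)$.

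The measure $\mu$ is invariant under negating all vectors that carry either of two chosen superscripts. So each $z_i^r$ has mean zero. For an independent sample $\tilde z$ from $\mu$, Hölder's inequality gives
$$\big\|E_\mu[z_i^1\otimes z_i^2\otimes z_i^3]\big\|_F^2=E\prod_r\langle z_i^r,\tilde z_i^r\rangle=O(T^{-3/2}).$$
The gradient of $Y$ in either $J$ or $J'$ is $\kappa\sqrt T\sum_i\varsigma_iE_\mu[z_i^1\otimes z_i^2\otimes z_i^3]$. Hence $Y$ is $O(T^{-1/4})$-Lipschitz on the convex set $\mathcal C^2$.

By Fact 5 and (11), for $D\le t^4T^{3/2}$,
$$\|N(\mathbf 1_\Omega)\|_{L_D}\le\exp\big(\tfrac14EY+O(DT^{-1/2})\big)\le\exp\big(-T(\tfrac32t^2+2\kappa^2t^3-O(t^4))\big).$$
Since $t\ll\kappa^2$, the right side is at most $G^{-1-g}$ for an absolute constant $g>0$. This is (T3). ∎

## C Auxiliary Results

**Fact 1** (Candès and Plan, 2011). For $0<\epsilon\le1$, the $n_1\times n_2$ matrices of rank at most $r$ and unit Frobenius norm have an $\epsilon$-net of size at most $(9/\epsilon)^{(n_1+n_2+1)r}$.

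**Fact 2** (contraction; Meir and Zhang, 2003). Let $\varepsilon_e$ be independent uniform signs, let $\phi_e$ be $L_e$-Lipschitz, and let $\psi$ be a bounded function on a bounded set $\mathcal K$ of matrices. Then
$$E\sup_{X\in\mathcal K}\Big\{\sum_e\varepsilon_e\phi_e(X_e)+\psi(X)\Big\}\le E\sup_{X\in\mathcal K}\Big\{\sum_e\varepsilon_eL_eX_e+\psi(X)\Big\}.$$

**Fact 3** (matrix Bernstein; Tropp, 2012). Let $\Xi$ have at most $n$ rows and at most $n$ columns. Suppose that its entries are independent and centered, are bounded by $b$, and have variance at most $\sigma^2$. Then
$$\Pr(\|\Xi\|_{op}\ge t)\le2n\exp\Big(-\frac{t^2/2}{n\sigma^2+bt/3}\Big).$$

**Fact 4** (Meckes and Meckes, 2013). Let $U$ be Haar distributed on $\mathrm U(d)$, and let $f$ be $L$-Lipschitz in Frobenius norm. Then $Ee^{t(f(U)-Ef(U))}\le e^{Ct^2L^2/d}$ for an absolute constant $C$. By the Hoffman–Wielandt inequality, $f(U)=\sum_lh(\lambda_l(U))$ has $L\le\sqrt d\,\mathrm{Lip}(h)$.

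**Fact 5** (Bakry et al., 2014; Bobkov and Ledoux, 2000). Suppose that a probability measure has density $e^{-\Phi}$ on a closed connected Riemannian manifold, with $\mathrm{Ric}+\nabla^2\Phi\ge K>0$. Then every $L$-Lipschitz function $f$ satisfies $Ee^{t(f-Ef)}\le e^{t^2L^2/(2K)}$. The same bound holds with $K=1$ for a standard Gaussian measure conditioned on a convex set of positive measure.
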